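# How Far AdaBoost.M1 Can Be Made to Work for Weak Base Classifiers by Changing the Weights of the Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost.M1W adapts AdaBoost.M1 to weak base classifiers by changing the weights of the final plurality vote. We ask what training accuracy any choice of weights, one per base classifier, can guarantee in the worst case when the base learner has accuracy at least $a$ under every weighting of the examples. For $a$ between the accuracy of random guessing and $1/2$, nonnegative weights guarantee exactly $a$. Real weights guarantee strictly more unless $1/a$ is an integer, and we determine the order of the gain. For $K$ classes, $a=1/K+\delta$ and small $\delta$, the best guarantee is $1/3+\Theta(\sqrt\delta)$ if $K=3$ and $1/K+\Theta(\delta\ln(1/\delta))$ if $K\ge4$, with constants depending on $K$. Other combination rules are known to reach $1/(K-1)$, so the limitation lies in the vote itself.

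## 1 Introduction

Let $\mathcal L=\{(x_1,g_1),\dots,(x_N,g_N)\}$ be a learning set with labels in $G=\{1,\dots,|G|\}$, where $|G|\ge3$. AdaBoost.M1 [7] obtains classifiers $h_t:X\to G$ from a base learner and outputs the vote

$$H(x)=\arg\max_{g\in G}\sum_{t=1}^T\alpha_tI(h_t(x)=g).\tag{1}$$

Here $I$ is the indicator function, and ties go to the smallest label. If the weighted error rates $\epsilon_t$ stay below $1/2$ by a fixed amount, the training error reaches zero.

Eibl and Pfeiffer [4] kept the vote (1) and changed its weights to

$$\alpha_t=\ln\frac{(|G|-1)(1-\epsilon_t)}{\epsilon_t}.$$

Their principle was that a classifier which beats random guessing should receive a positive weight. The resulting algorithm AdaBoost.M1W is also known as SAMME [15]. They proved that the true label eventually receives at least a share $1/|G|$ of the vote. In their experiments the training accuracy improved as well, but their theorem does not guarantee this.

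Mukherjee and Schapire [12] showed that beating random guessing is too weak a condition for reaching zero training error. Brukhim et al. [3] showed that a base accuracy $a$ with $1/K<a\le1/(K-1)$ yields a list of $K-1$ labels containing the true one, and in general no shorter list (see also [2]). A random label from this list is correct with probability at least $1/(K-1)$. However, this rule is not a vote. An unweighted vote of independent classifiers with accuracy in $(1/3,1/2)$ can have accuracy tending to zero [11].

For the accuracy $V(a)$ guaranteed by the *best* weights in (1), we know of no earlier bounds beyond the elementary $a\le V(a)\le1/(K-1)$. In this paper we determine $V(a)-a$ up to factors depending only on $K$. For small $\delta>0$ the guarantees are as follows. The first row and the last column are known.

| Base accuracy $a$ | Nonnegative weights | Real weights | Any combination rule |
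|---|---|---|---|
| $1/2+\delta$ | $1$ | $1$ | $1$ |
| $1/3+\delta$ | $a$ | $1/3+\Theta(\sqrt\delta)$ | $1/2$ |
| $1/K+\delta$, $4\le K\le\lvert G\rvert$ | $a$ | $1/K+\Theta(\delta\ln(1/\delta))$ | $1/(K-1)$ |

The upper bounds apply to every algorithm that outputs a vote (1) of the classifiers returned by the base learner, whatever its reweighting scheme and number of rounds. They concern the worst base learner. They do not cover algorithms that relabel the outputs of base classifiers or use class-dependent weights.

We first derive a vote with negative weights and prove its guarantee. Then we construct learning sets on which no vote gains more than a constant factor beyond it.

## 2 Derivation of a Vote with Negative Weights

**Definition 1.** *Let $\mathcal H$ be a finite set of classifiers. The pair $(\mathcal L,\mathcal H)$ has base accuracy $a$ if for every distribution $D$ on $\mathcal L$ some $h\in\mathcal H$ satisfies*

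$$\sum_iD(i)I(h(x_i)=g_i)\ge a.$$

*Let $V(a)$ be the infimum, over all such pairs, of the largest training accuracy of a vote (1) with $h_t\in\mathcal H$ and real $\alpha_t$. Define $V^+(a)$ in the same way with $\alpha_t\ge0$.*

By the minimax theorem, as in [6], base accuracy $a$ is equivalent to the existence of a distribution $\lambda$ on $\mathcal H$ whose *shares* satisfy

$$f(x,g):=\sum_h\lambda_hI(h(x)=g),\qquad f(x_i,g_i)\ge a\quad\text{for all }i.\tag{2}$$

We begin with two simple obstructions. The second is the standard example with constant classifiers (compare [3, 12]).

**Proposition 1.** *(i) If $1/|G|\le a\le1/2$, then $V^+(a)=a$. (ii) If $a\le1/\ell$ for a positive integer $\ell\le|G|$, then $V(a)\le1/\ell$.*

*Proof.* (i) A single classifier attains accuracy $a$. For the converse, take a fraction $r/n\in[a,1/2]$. The objects are $x\in\mathbb Z_n$, each with an arbitrary true label other than 1. For $t\in\mathbb Z_n$, let $h_t(x)$ be correct if $t$ lies in the arc $\{x,\dots,x+r-1\}$, and let it be 1 otherwise. Uniform $\lambda$ satisfies (2).

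A vote is correct at $x$ only if this arc carries more than half of the total weight. With nonnegative weights, any two such arcs intersect. At most $r$ arcs intersect pairwise, because the other arcs meeting a given one form $r-1$ pairs of disjoint arcs (Katona [10]). So the accuracy is at most $r/n$. Now let $r/n\to a$.

(ii) Take one example of each label $1,\dots,\ell$ and the corresponding $\ell$ constant classifiers. Every vote is constant. □

Thus any guaranteed gain requires negative weights. To construct suitable weights, identify a classifier $h$ with the score function $I(h(x)=g)$. Every linear combination of classifiers, including $f$, then defines a vote.

We give two random classifiers a very large weight, so that the winner is one of their two predictions. A second combination $R$ decides between these. A fair decision would be correct with probability exactly $f(x_i,g_i)$, so it suffices to bias the decision towards the true label. In the critical case the true label has share exactly $a$. We therefore let $R$ favour the label whose share is *closer to $a$*, and add a small preference for the larger share. Figure 1 implements this.

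---

**Input:** $\lambda$ and $f$ satisfying (2) with $a\le1/2$; a number $\theta\in[0,1/2]$; a continuous distribution function $\psi$ on $[0,1]$ with $\psi(0)=0$, extended to an odd function on $[-1,1]$.

**Draw independently:** $h_1,h_2,h_3$ from $\lambda$; a fair sign $\varsigma$; a number $\tau$ with distribution function $\psi$; standard normal numbers $\gamma_h$ for $h\in\mathcal H$.

**Set**, using an independent random choice,

$$R=\begin{cases}-f&\text{with probability }1/2-a,\\ f+2\varsigma h_3&\text{with probability }1/2-\theta,\\ f+\tau\varsigma h_3&\text{with probability }\theta,\\ 0&\text{with probability }a.\end{cases}$$

**Output:** the vote with score $M(h_1+h_2)+R+M^{-1}\sum_h\gamma_hh$, where $M$ is so large that increasing it changes no prediction on $\mathcal L$.

**Fig. 1.** A randomized choice of real weights.

---

Fix an example. Let $p\ge a$ be the share of its true label. For each wrong label $j$, let $p_j$ be its share and put $u_j=p-p_j$.

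Suppose that the predictions of $h_1,h_2$ are the true label and $j$. Then $R$ decides between them, and the normal term breaks ties fairly. Write $(1+A_j)/2$ for the probability that the true label wins. With probability $1-p-p_j$, the classifier $h_3$ predicts neither label. Hence the expected signs of the score difference under the four choices of $R$ are

$$-\operatorname{sgn}u_j,\qquad(1-p-p_j)\operatorname{sgn}u_j,\qquad(1-p-p_j)\operatorname{sgn}u_j+(p+p_j)\psi(u_j),\qquad0.$$

Averaging gives

$$A_j=\tfrac12(2a-p-p_j)\operatorname{sgn}u_j+\theta(p+p_j)\psi(u_j)\ \ge\ \tfrac12|u_j|-(p-a)+\theta(p+p_j)\psi(u_j).$$

The example is classified correctly with probability $p^2+\sum_jpp_j(1+A_j)=p(1+\sum_jp_jA_j)$. Put

$$\Delta=\sum_jp_j|u_j|,\qquad z=p-a+\Delta,\qquad\Psi=\sum_jp_j(p+p_j)\psi(u_j),$$

and note that $|\Psi|\le1$. Since $p\sum_jp_j\le1/4$, we obtain

$$P(\text{correct})\ge a+p\left(\frac z2+\theta\Psi\right).\tag{3}$$

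## 3 Theoretical Analysis of Weighted Votes

From now on, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. Define

$$\omega(\delta)=\begin{cases}\sqrt\delta&\text{if }K=3,\\ \delta\ln(1/\delta)&\text{if }K\ge4.\end{cases}$$

**Theorem 1.** *Let $K$ be an integer with $3\le K\le|G|$, and let $1/K<a<1/(K-1)$. Put $\delta=a-1/K$ and $\bar\delta=1/(K-1)-a$. Then*

$$c\,\min\{\omega(\delta),\bar\delta\}\ \le\ V(a)-a\ \le\ C\,\min\{\omega(\delta),\bar\delta\}.$$

At both endpoints of the interval, Proposition 1 gives $V(a)=a$. We prove the lower bound here and the upper bound in Section 4.

*Proof of the lower bound.* We bound (3) for every example. This bounds the expected training accuracy of Fig. 1, and some outcome is at least as good as the expectation.

(i) We first show that $z$ can be small only if $a$ is close to the reciprocal of an integer. Call a wrong label *major* if $p_j\ge p/2$ and *minor* otherwise. Let $n-1$ be the number of major labels, let $\sigma=\sum_{\text{major}}|u_j|$, and let $m$ be the total share of the minor labels. Major labels have $p_j\ge1/(2K)$, and minor labels have $u_j\ge1/(2K)$. Therefore

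$$\sigma+m\le2K\Delta,\qquad\sum_{\text{major}}u_j=np-1+m,\qquad|a-1/n|\le2Kz,\tag{4}$$

where the third relation follows from the first two.

In particular, $z\ge\min\{\delta,\bar\delta\}/(2K)$. With $\theta=0$, inequality (3) gives

$$V(a)-a\ge\frac{\min\{\delta,\bar\delta\}}{4K^2}.$$

This suffices if $\delta>1/(4K^2)$. So assume $\delta\le1/(4K^2)$.

(ii) We choose $\psi$ so that any $K-1$ numbers $u_j$ with $\sum u_j\ge K\delta$ and $\sigma=\sum|u_j|\le1/e$ satisfy

$$\sum\psi(u_j)\ge\omega(\delta)-(K+1)\sigma.\tag{5}$$

For $K=3$, take $\psi(u)=\min\{1,u/\sqrt\delta\}$ for $u\ge0$. If $\sigma\le\sqrt\delta$, the sum is at least $3\sqrt\delta$. Otherwise the right side of (5) is negative. The left side is nonnegative, because $u_1\ge-u_2$ and $\psi$ is odd and nondecreasing.

For $K\ge4$, take $\psi(u)=eu\ln(1/u)$ on $(0,1/e]$ and $\psi(u)=1$ beyond. The near-additivity of this function is familiar from Kalton and Peck [9]. Using $x\ln(\sigma/x)\le\sigma/e$ twice, we get

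$$\frac1e\sum\psi(u_j)=\Big(\sum u_j\Big)\ln\frac1\sigma+\sum u_j\ln\frac\sigma{|u_j|}\ \ge\ \delta\ln\frac1\sigma-\frac{K\sigma}e\ \ge\ \delta\ln\frac1\delta-\frac{(K+1)\sigma}e.$$

This implies (5).

(iii) Put $\theta=1/(32K^3)$. If $z\ge4\theta$, then $z/2+\theta\Psi\ge\theta$.

If $z<4\theta$, then (4) gives $|1/K-1/n|<1/(2K^2)$, so $n=K$. It also gives $\sum_{\text{major}}u_j\ge K\delta$ and $\sigma\le1/e$. Hence (5) applies to the major labels. Minor labels contribute nonnegative terms to $\Psi$, and $|p_j(p+p_j)-2p^2|\le2|u_j|$. Thus

$$\Psi\ge2p^2\sum_{\text{major}}\psi(u_j)-2\sigma\ge\frac{2\omega(\delta)}{K^2}-4K(K+2)\Delta.$$

We have $4K(K+2)\theta\le1/2$ and $\Delta\le z$. So in both cases $z/2+\theta\Psi\ge2\theta\omega(\delta)/K^2$. Now (3) yields $V(a)-a\ge\omega(\delta)/(16K^6)$. □

The distribution $\lambda$ need not be known in advance. The generalization of AdaBoost.M1W in [4, Section 3], run with target share $a'=1/K+\delta/2$, achieves (2) for $a'$ in $O(\delta^{-2}\ln(2N))$ rounds. Applying Fig. 1 with $a'$ to its output gives expected training accuracy at least $1/K+c\,\omega(\delta)$.

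## 4 Hard Learning Sets

We use examples on which the base classifiers predict independently and almost uniformly among the labels $1,\dots,K$. For now the true label is $K$.

Put $d=K-1$ and $\beta=1/(8K)$. For $b\in[-\beta,\beta]^d$, define a distribution $p^b$ by

$$p^b_K=\frac{1+\sum_jb_j}K,\qquad p^b_j=p^b_K-b_j\quad(j\le d).$$

All these probabilities are at least $3/(4K)$.

Fix any $T$ and any real $\alpha_1,\dots,\alpha_T$. Draw predictions $y_1,\dots,y_T$ independently from $p^b$. Let $1/K+w(b)$ be the probability that $K$ wins the weighted vote among $1,\dots,K$, when ties are broken by a uniformly random order. The function $w$ is symmetric in its arguments, and $w(0)=0$.

The leads of label $K$ over the other labels form the vector

$$S=\sum_t\alpha_t\xi_t,\qquad\xi_t=\big(I(y_t=K)-I(y_t=j)\big)_{j\le d}.$$

Each $\xi_t$ has mean $b$ and lies in $\Omega_0=\{\mathbf1,-e_1,\dots,-e_d\}$, where $\mathbf1$ is the all-ones vector and the $e_j$ are the unit vectors. Put $\Omega=\Omega_0+\{0,K\}^d$.

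The next lemma says that a small change in the law of $\xi_t$ has a small effect if it preserves the mean. The constant does not depend on $T$ or on the weights. The proof is in Section 5.

**Lemma 1.** *Let $\nu_0,\nu_1$ be distributions on $\Omega$ with the same mean, each giving mass at least $1/(2K)$ to every point of $\Omega_0$. Let $O=\{x:x_l>o_l\text{ for all }l\}$ for some $o\in\mathbb R^d$, where any of the inequalities may be replaced by $\ge$. Write $P_\nu$ for probability when the $\xi_t$ are independent with law $\nu$. Then*

$$|P_{\nu_1}(S\in O)-P_{\nu_0}(S\in O)|\le C\|\nu_1-\nu_0\|_1.$$

We deduce that $w$ is almost supermodular, whatever the signs of the weights. Write $\mathbf1_J$ for the indicator vector of $J\subseteq\{1,\dots,d\}$.

**Lemma 2.** *Let $J,J'$ be disjoint and nonempty, and let $s,s'\ge0$ be integer multiples of a common positive number. If all four arguments lie in $[-\beta,\beta]^d$, then*

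$$w(b+s\mathbf1_J+s'\mathbf1_{J'})-w(b+s\mathbf1_J)-w(b+s'\mathbf1_{J'})+w(b)\ge-C(s+s').\tag{6}$$

*Proof.* (i) Suppose that $s=s'$. Generate the $\xi_t$ from $p^b$. Independently, draw independent Bernoulli variables $B_t$ with mean $s/K$, and put $Y=K\sum_t\alpha_tB_t$.

For $A\in\{J,J',J\cup J'\}$, compare the law of $\xi_t+KB_t\mathbf1_A$ with the law that $\xi_t$ has under $p^{b+s\mathbf1_A}$. Both have mean $b+s\mathbf1_A$, both satisfy the mass condition of Lemma 1, and their distance is at most $Cs$. So $1/K+w(b+s\mathbf1_A)$ differs by at most $Cs$ from the probability of winning with leads $S+Y\mathbf1_A$.

Fix $S$ and the tie order. Let $\phi(v)$ indicate that $K$ beats all labels in $J$ after $v$ is added to those leads. Define $\phi'$ likewise for $J'$. The alternating sum of the four winning indicators is zero if $K$ loses to a label outside $J\cup J'$. Otherwise it equals

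$$(\phi(Y)-\phi(0))(\phi'(Y)-\phi'(0)).$$

Both functions are nondecreasing, so this product is nonnegative for either sign of $Y$. Hence the left side of (6) is at least $-C_0s$, with $C_0$ depending only on $K$.

(ii) In general, the left side of (6) is additive when the $s\times s'$ rectangle is cut in two, and it vanishes if $ss'=0$. If $s\ge s'>0$, cut off a square of side $s'$. By (i) and induction on $s+s'$, the left side is at least

$$-C_0s'-C_0\big((s-s')+s'\big)=-C_0(s+s').$$

The case $s'>s$ is symmetric. □

**Lemma 3.** *For every sufficiently small $\delta>0$ there is a distribution on finitely many $b\in[-\beta,\beta]^d$, all with $p^b_K=1/K+\delta$, such that $E\,w(b)\le C\omega(\delta)$ for all $T$ and all real weights.*

*Proof.* (i) Put $w_1(s)=w(s,0,\dots,0)$. Let $0\le s\le s'\le\beta$ be integer multiples of $\delta$. Consider the distribution in which two labels are less likely, by $s$, than each of the other $K-2$. The winning probabilities of its $K$ labels sum to one, so

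$$2w(0,-s,\dots,-s)+(K-2)\,w(s,s,0,\dots,0)=0.$$

Apply Lemma 2 at $b=0$ with $J=\{1\}$ and $J'=\{2\}$. Apply it again at $b=(0,-s,\dots,-s)$ with $J=\{1\}$ and $J'=\{2,\dots,d\}$. This gives

$$w(s,s,0,\dots,0)\ge2w_1(s)-Cs,$$

$$w(s',-s,\dots,-s)\le w_1(s')+w(0,-s,\dots,-s)+Cs'.$$

Together, the three relations imply

$$w(s',-s,\dots,-s)\le w_1(s')-(K-2)w_1(s)+Cs'.\tag{7}$$

(ii) Define

$$s_0=0,\qquad s_{j+1}=(K-2)s_j+K\delta,\qquad b^j=(s_{j+1},-s_j,\dots,-s_j).$$

The entries of $b^j$ sum to $K\delta$, as required. For $0\le j<m$, give $b^j$ probability proportional to $(K-2)^{-j}$. If $s_m\le\beta$, the terms involving $w_1$ in (7) telescope. Since $w_1(0)=0$ and $w_1\le1$, we get

$$\sum_{j<m}(K-2)^{-j}w(b^j)\le(K-2)^{1-m}+C\sum_{j<m}(K-2)^{-j}s_{j+1}.\tag{8}$$

(iii) For $K=3$ the sequence is arithmetic, with $s_j=3j\delta$. Dividing (8) by $m$ gives $E\,w(b)\le1/m+Cm\delta$. Take $m=\lceil\delta^{-1/2}\rceil$.

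For $K\ge4$ the sequence grows geometrically, and $s_{j+1}\le2K\delta(K-2)^j$. Take the largest $m$ with $2K\delta(K-2)^{m-1}\le\beta$. Then $(K-2)^{1-m}\le C\delta$ and $m\le C\ln(1/\delta)$. The right side of (8) is at most $C\delta\ln(1/\delta)$, and the normalizing sum is at least one. □

*Proof of the upper bound in Theorem 1.* Proposition 1 gives $V(a)-a\le\bar\delta$. It remains to prove $V(a)\le1/K+C\omega(\delta)$. By enlarging $C$, we may assume that $\delta$ is small.

Fix $T\ge\delta^{-3}$ and generate an example as follows. Draw $b$ from Lemma 3 applied with $2\delta$. Draw $y_1,\dots,y_T$ from $p^b$, and draw an independent uniform permutation $\pi$ of $1,\dots,K$. The example has true label $\pi(K)$, and $h_t$ predicts $\pi(y_t)$ on it.

The permutation turns the fixed tie rule into a uniformly random one. Labels beyond $K$ can only take wins away from the true label. So every vote is correct with probability at most $1/K+C\omega(\delta)$.

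By Chebyshev's inequality, fewer than $aT$ classifiers are correct with probability at most $1/(4T\delta^2)\le\delta$. Discard these outcomes. Approximate the conditional distribution of the remaining outcomes by one with rational probabilities, to within $\delta$ in total variation. Realize it as a learning set, with a distinct object for every copy of an outcome.

These steps change the accuracy of every vote by at most $2\delta$. The uniform distribution on $\mathcal H=\{h_1,\dots,h_T\}$ now satisfies (2). □

For $K=3$, the true label has the middle probability under every $b^j$ with $j\ge1$. Hence, for large $T$, the runner-up of the unweighted vote has accuracy $1-O(\sqrt\delta)$ on this learning set. Yet no weighted vote exceeds $1/3+O(\sqrt\delta)$.

## 5 Proof of Lemma 1

Lemma 1 is related to the bounds of Arak and Zaitsev on the distance between successive convolutions of a symmetric distribution [1, 8]. Our summands are not symmetric, so we give a direct proof. The plan is Arak's: a sum is either well spread out, or its summands have arithmetic structure. The maximal set in step (iv) is a standard device of this theory and of inverse Littlewood–Offord theory [1, 14]. The count in step (v) is a version of a lemma of Goemans (see [13]).

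We use Esseen's inequality [5]. Let $X_t$ be independent real random variables, and let $\tilde X_t$ be the difference of two independent copies of $X_t$. Then, with an absolute constant $C$ and for every $s>0$,

$$\sup_xP\Big(x\le\sum_tX_t\le x+s\Big)\le C\Big(\sum_tE\min\{1,\tilde X_t^2/s^2\}\Big)^{-1/2}.\tag{9}$$

*Proof.* (i) *Decomposition into scales.* Since $S$ takes finitely many values, we may assume that all inequalities defining $O$ are strict. Assume $\nu_0\ne\nu_1$ and put $\eta=(\nu_1-\nu_0)/\|\nu_1-\nu_0\|_1$. This signed measure has total mass zero and mean zero.

Let the $\xi_t$ have any law $\nu$ on the segment from $\nu_0$ to $\nu_1$, and put $S^{(t)}=S-\alpha_t\xi_t$. The derivative of $E\,F(S)$ along the segment is $\|\nu_1-\nu_0\|_1\Lambda(F)$, where

$$\Lambda(F)=\sum_t\sum_{z\in\Omega}\eta(z)\,E\,F(S^{(t)}+\alpha_tz).\tag{10}$$

It suffices to prove $|\Lambda(I_O)|\le C$, where $I_O$ is the indicator of $O$.

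A *scale* is a number $2^j$ with $j\in\mathbb Z$. Fix a smooth function $\chi\ge0$, supported in $[1/2,2]$, with $\sum_j\chi(x/2^j)=1$ for $x>0$. For a vector $\mathbf s=(s_1,\dots,s_d)$ of scales, put

$$F_{\mathbf s}(x)=\prod_l\chi\big((x_l-o_l)/s_l\big).$$

Then $\Lambda(I_O)=\sum_{\mathbf s}\Lambda(F_{\mathbf s})$. Only finitely many terms are nonzero, because $\Lambda$ is a signed measure with finite support.

(ii) *A Fourier bound.* Put $\gamma=1/(8K^2)$ and

$$\rho(u)=\sum_l\big(1-\cos\langle u,\mathbf1+e_l\rangle\big).$$

The characteristic function of $\nu$ satisfies

$$1-|\hat\nu(u)|^2=\sum_{z,z'}\nu(z)\nu(z')\big(1-\cos\langle u,z-z'\rangle\big)\ge4\gamma\rho(u).$$

Hence $|\hat\nu(u)|\le e^{-2\gamma\rho(u)}$.

The vectors $\mathbf1+e_l$ are linearly independent, and $Ke_l=K(\mathbf1+e_l)-\sum_m(\mathbf1+e_m)$. So each $z\in\Omega$ has a unique representation

$$z=\mathbf1+\sum_lk_l(z)(\mathbf1+e_l)$$

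with integer coefficients. Since $\eta$ has mass and mean zero, $\sum_z\eta(z)k_l(z)=0$ for every $l$.

Choose $\varphi_l\in[-\pi,\pi]$ congruent to $\langle u,\mathbf1+e_l\rangle$ modulo $2\pi$. The constant and linear terms cancel in the Taylor expansion, so

$$|\hat\eta(u)|=\Big|\sum_z\eta(z)e^{\mathrm i\sum_lk_l(z)\varphi_l}\Big|\le C\sum_l\varphi_l^2\le C\rho(u).$$

Put $W(u)=\sum_t\rho(\alpha_tu)$. Since $\rho\le2d$, equation (10) gives

$$|\hat\Lambda(u)|\le CW(u)e^{-2\gamma W(u)}\le Ce^{-\gamma W(u)}.$$

Let the $\zeta_t$ be independent, each the difference of two independent Poisson variables with mean $\gamma/2$. Put

$$U=\sum_t\alpha_t\zeta_t,\qquad Q(s)=\sup_xP(x\le U\le x+s).$$

The characteristic function of $U$ is $e^{-\gamma L(v)}$, where $L(v)=\sum_t(1-\cos\alpha_tv)$. For every $v_0$ we therefore have

$$\int\frac{s\,e^{-\gamma L(v+v_0)}}{1+s^2v^2}\,dv=\pi E\big[e^{\mathrm iv_0U}e^{-|U|/s}\big]\le CQ(s).\tag{11}$$

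Fourier inversion and the bound $|\hat\chi(v)|\le C/(1+v^2)$ give

$$|\Lambda(F_{\mathbf s})|\le C\int e^{-\gamma W(u)}\prod_l\frac{s_l}{1+s_l^2u_l^2}\,du.$$

Let $s_l$ be the smallest entry of $\mathbf s$. Choose $m\ne l$, which is possible since $d\ge2$. We have $W(u)\ge L(\langle u,\mathbf1+e_m\rangle)$, and $u_l$ has coefficient one in this inner product. Integrating first over $u_l$ and using (11) yields

$$|\Lambda(F_{\mathbf s})|\le C\,Q(\min_ls_l).\tag{12}$$

(iii) *A second bound.* Fix an integer $r\ge0$ and put $q=2^{-r}$. Let $\mathcal S_r$ consist of the vectors $\mathbf s$ with $\Lambda(F_{\mathbf s})\ne0$ and $q/2<Q(\min_ls_l)\le q$. Suppose that this set is nonempty, and let $s_*$ be the smallest entry occurring in it. Then $Q(s_*)>q/2$. Applying (9) to $U$ gives

$$n_*:=\sum_t\min\{1,\alpha_t^2/s_*^2\}\le Cq^{-2}.$$

Call $t$ *large* if $|\alpha_t|>s_*$ and *small* otherwise. There are at most $n_*$ large indices.

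For $\mathbf s\in\mathcal S_r$, bound the large terms of (10) by their absolute values. In the small terms, expand $F_{\mathbf s}$ around $S^{(t)}$ with the second-order remainder in integral form. The constant and linear terms cancel. The second derivatives are at most $C/s_*^2$ and vanish outside the support of $F_{\mathbf s}$. Hence, for each coordinate $l$,

$$|\Lambda(F_{\mathbf s})|\le Cn_*\sup P\big(X_l\in[s_l/2,2s_l]\big),\qquad X=S^{(t)}+\tau\alpha_tz-o.\tag{13}$$

The supremum is over $t$, $z\in\Omega$ and $\tau\in[0,1]$, with $\tau=1$ when $t$ is large.

(iv) *Structure of the weights.* Choose an inclusion-maximal index set $J$ such that the $2^{|J|}$ subset sums of $(\alpha_t)_{t\in J}$ are pairwise more than $s_*$ apart.

Each $\zeta_t$ can be generated so that, with a fixed probability $2c$, it is a fair bit in $\{0,1\}$. Condition on which indices in $J$ use a fair bit, and on the values of all other $\zeta_t$. At most one pattern of the bits puts $U$ in a given interval of length $s_*$. Averaging gives $Q(s_*)\le(1-c)^{|J|}$, so $|J|\le C(r+1)$.

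By maximality, every $\alpha_t$ is within $s_*$ of a combination of the weights in $J$ with coefficients in $\{-1,0,1\}$. Put $B=\lceil(K+1)n_*\rceil$ and

$$\mathcal P=\Big\{\sum_{t\in J}k_t\alpha_t:k_t\in\mathbb Z,\ |k_t|\le B\Big\},\qquad\mu=-o+\sum_{t\text{ small}}\alpha_tE\xi_t.$$

The coordinates of points of $\Omega$ are integers of absolute value at most $K+1$. Thus the large terms of $X_l$ sum to within $Cn_*s_*$ of a point of $\mathcal P$. The small terms of $S_l$ have total variance at most $Cn_*s_*^2$, and modifying one of them as in (13) changes their sum by at most $Cs_*$. Consequently every $X$ in (13) satisfies

$$E\operatorname{dist}(X_l,\mu_l+\mathcal P)^2\le Cq^{-4}s_*^2.\tag{14}$$

(v) *Few scales matter.* Call a scale $s$ *$l$-exceptional* if $\mu_l+\mathcal P$ meets $[s/4,4s]$. List these scales in increasing order. For every fifth one, choose a point of the intersection. This gives positive numbers $x_1,\dots,x_M$ with $x_{j+1}\ge2x_j$, so their subset sums are distinct.

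Each subset sum has the form $k\mu_l+\sum_{t\in J}k_t\alpha_t$, with integers $0\le k\le M$ and $|k_t|\le MB$. Therefore

$$2^M\le(M+1)(2MB+1)^{|J|}.$$

Since $B\le C4^r$ and $|J|\le C(r+1)$, this implies $M\le C(r+1)^2$. So there are at most $C(r+1)^2$ scales that are $l$-exceptional.

If $s_l$ is not $l$-exceptional, the event in (13) forces $\operatorname{dist}(X_l,\mu_l+\mathcal P)\ge s_l/4$. By (13), (14) and Markov's inequality,

$$|\Lambda(F_{\mathbf s})|\le Cq^{-6}s_*^2/s_l^2.\tag{15}$$

(vi) *Summation.* For a scale $s\ge s_*$, put $\kappa_l(s)=1$ if $s$ is $l$-exceptional, and $\kappa_l(s)=\min\{1,(q^{-4}s_*/s)^2\}$ otherwise. For $\mathbf s\in\mathcal S_r$, inequalities (12) and (15) give

$$|\Lambda(F_{\mathbf s})|\le Cq\min_l\kappa_l(s_l)\le Cq\prod_l\kappa_l(s_l)^{1/d}.$$

Step (v) and a geometric series give $\sum_{s\ge s_*}\kappa_l(s)^{1/d}\le C(r+1)^2$. Summing over $\mathcal S_r$ and then over $r$, we obtain

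$$|\Lambda(I_O)|\le C\sum_{r\ge0}2^{-r}(r+1)^{2d}\le C.\qquad\square$$

## 6 Conclusion and Future Work

AdaBoost.M1W gives positive weights to classifiers that beat random guessing and keeps the plurality vote of AdaBoost.M1. For base accuracies between $1/|G|$ and $1/2$, we have determined what each of these choices costs in worst-case training accuracy.

With nonnegative weights, no gain over the base accuracy can be guaranteed. With real weights, a small advantage $\delta$ over $1/K$ can be raised to order $\sqrt\delta$ for $K=3$ and to order $\delta\ln(1/\delta)$ for fixed $K\ge4$, and no further. To guarantee accuracy $1/(K-1)$ from a small advantage, the form of the final classifier has to change.

We have not optimized the dependence of the constants on $K$, and the exact value of $V(a)$ remains open. Our hard learning sets use abstract base classifiers. It would be useful to identify the properties of decision stumps and real data that account for the much larger gains observed in [4].
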